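# Equivalence and Strong Edges beyond AMP Chain Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An AMP chain graph describes a linear causal model with additive Gaussian noise: arrows are direct effects, and undirected edges describe the dependence between the noise terms. We drop the requirement that the graph has no semidirected cycles, and keep only that it has no directed cycles and at most one edge between two nodes. Such graphs impose constraints that are not conditional independences. We give a recursive graphical characterization of when two of them represent the same set of Gaussian distributions. It assumes no common causal order and can be checked deterministically in $O(n^6)$ time for $n$ nodes. We then show that deciding whether an edge is strong, that is, shared by all equivalent graphs, is coNP-complete, whereas it is polynomial for chain graphs. Deciding whether a variable is a cause of another in some equivalent graph is NP-complete. Finally, no operations that change a bounded number of edges can connect every equivalence class.

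## 1 INTRODUCTION

Observational data determine a causal graph only up to equivalence, so the conclusions they support are those on which all the equivalent graphs agree. For AMP chain graphs (CGs) these conclusions are well understood. Two CGs are equivalent exactly when they have the same adjacencies and triplexes (Andersson et al., 2001). Each class has an essential graph (Andersson and Perlman, 2006) and is connected by feasible mergings and splits (Sonntag and Peña, 2015). Peña (2018) finds the strong edges of a class in polynomial time and uses them to bound causal effects.

All of this assumes that there are no semidirected cycles. In causal terms, the noise of a variable must be independent of the noise of each of its effects. The additive noise interpretation does not require this, and Peña (2016) extends it to graphs with semidirected cycles. As far as we know, no characterization of equivalence for the resulting Gaussian models has been published. Independences do not settle the question, because a missing edge may impose a constraint of another kind.

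The same difficulty arises in bow-free acyclic path diagrams, where the zeros are in the noise covariance matrix instead of its inverse. For those, Nowzohour et al. (2017) give necessary conditions and sufficient conditions and leave a characterization open, and van Ommen (2024) gives randomized tests of algebraic equivalence. Recent characterizations in other settings concern separation under a different criterion (Meek and Sadeghi, 2026) or non-Gaussian noise (Dai et al., 2026).

We solve the problem for the linear Gaussian models of Peña (2016) whose graphs have at most one edge between two nodes. The main obstacle is that equivalent graphs may disagree on the causal order. For directed acyclic graphs such disagreements can be removed one edge at a time (Chickering, 1995). We show that no bounded number of edges at a time is enough here. Instead, we prove that a disagreement on the order forces a rotational symmetry on a common submodel. The symmetry yields graphical conditions under which the disputed edges can be deleted from both graphs. This gives a recursive characterization (Theorem 1) and a polynomial algorithm (Theorem 2). It also lets us determine the complexity of the question of Peña (2018) in the larger family: recognizing a strong edge is coNP-complete (Theorem 3).

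Section 2 sets up the models. Section 3 characterizes equivalence. Section 4 treats strong edges and causal effects. Section 5 discusses what remains open.

## 2 PRELIMINARIES

A *graph* has a set $V$ of $n$ nodes, at most one edge between two nodes, and no directed cycles. An edge is an *arrow* $u\to v$ or a *line* $u-v$. We write $Pa(v)$, $Ch(v)$ and $Ne(v)$ for the parents of $v$, its children and the nodes joined to it by a line. The subgraph induced by $A$ is $G[A]$. The *components* of a set $C$ are its connected components under the lines inside $C$. A *triplex* $(u,v,w)$ is an induced subgraph $u\to v\leftarrow w$, $u\to v-w$ or $u-v\leftarrow w$. An *order* of $G$ is a linear order in which all arrows point forward.

We write $G\cup H$ for the directed graph formed by the arrows of $G$ and $H$. It may have directed cycles, including cycles of length two. If it has none and $G$ and $H$ have the same adjacencies, we call them *compatible*. In that case, $G\vee H$ is the graph with those adjacencies and the arrows of $G\cup H$.

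A graph $G$ represents the systems $X=BX+\epsilon$ with $\epsilon\sim N(0,\Omega^{-1})$. Here $B_{vu}=0$ unless $u\to v$, and $\Omega$ is positive definite with $\Omega_{uv}=0$ unless $u=v$ or $u-v$. The model $M(G)$ is the set of resulting precision matrices
$$K=(I-B)^T\Omega(I-B).$$
Two graphs are *equivalent*, written $G\sim H$, if $M(G)=M(H)$. For CGs this is Markov equivalence (Andersson et al., 2001; Levitz et al., 2001).

### 2.1 RESIDUAL FRAMES

A *frame* is a linearly independent family $e=(e_v)$ of vectors in a Euclidean space, indexed by nodes. Let $\mathcal C(G)$ be the set of frames whose Gram matrix is in $M(G)$. Let $P^\perp[e_C]$ be the projection onto the orthogonal complement of the span of $e_C=(e_c)_{c\in C}$. The *residual frame* $a=a^G(e)$ is defined from the last node to the first by
$$a_v=P^\perp[a_{Ch(v)}]\,e_v .$$
Note that $a_v$ depends only on the vectors of $v$ and its descendants. A *shift* along an arrow $v\to c$ of $G$ replaces $e_v$ with $e_v+t\,a^G_c$. A *scaling* replaces $e_v$ with $te_v$, where $t\neq0$.

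**Lemma 1.**

1. *$e\in\mathcal C(G)$ if and only if $a_u\perp a_v$ for all non-adjacent $u,v$. Moreover, $M(G)$ is a closed connected submanifold of the positive definite cone. Its dimension is $n$ plus the number of edges.*
2. *Shifts and scalings preserve $\mathcal C(G)$.*
3. *If $G\sim H$, then $G[A]\sim H[A]$ for all $A$, and $G$ and $H$ have the same adjacencies and triplexes.*

*Proof.* A factorization $K=(I-B)^T\Omega(I-B)$ of the Gram matrix of $e$ amounts to a frame $a$ with Gram matrix $\Omega$ such that $e_v=a_v-\sum_{c\in Ch(v)}B_{cv}a_c$. The matrix $\Omega$ vanishes on the arrows exactly when $a$ is the residual frame. So $K\mapsto(B,\Omega)$ is a diffeomorphism from the cone onto the pairs in which $\Omega$ vanishes on the arrows. It maps $M(G)$ onto the slice where $\Omega$ also vanishes on non-adjacent pairs. This proves (1). A shift changes no residual and a scaling only scales one, which proves (2).

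Suppose that each $e_v$ with $v\notin A$ is orthogonal to all the other vectors. Then these vectors are their own residuals, and the other residuals are those of $G[A]$. Hence $G[A]\sim H[A]$. Two nodes are constrained if and only if they are non-adjacent. An induced path $u,v,w$ has the constraint $K_{uw}K_{vv}=K_{uv}K_{vw}$ if it is a triplex, and $K_{uw}=0$ otherwise. ∎

Part (3) is the analogue of Theorem 1 and Corollary 1 of Nowzohour et al. (2017). Adjacencies and triplexes do not determine the model. Consider $u\to c\leftarrow v$ together with $u-m-v$ and an edge between $c$ and $m$. The only constraint is $K_{uv}|a_c|^2=\langle e_u,a_c\rangle\langle a_c,e_v\rangle$. With $c-m$ we have $a_c=e_c$. With $c\to m$ we have $a_c=P^\perp[e_m]e_c$, which gives a different model.

The equivalence class is what a generic distribution reveals. The constraints of $H$ are rational functions of the parameters of $G$. So, for almost all parameters of $G$, we have $K\in M(H)$ only if $M(G)\subseteq M(H)$. By Lemma 1(1), such an $H$ has more edges than $G$ or is equivalent to it. The sparsest graphs that fit $K$ are therefore exactly the graphs equivalent to $G$.

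### 2.2 OBTUSE FRAMES

A frame $b$ is *obtuse* if $\langle b_u,b_v\rangle\le0$ for all $u\ne v$. The nodes $u,v$ are *linked* if the inequality is strict. After normalization, the Gram matrix of $b_C$ is $I-N$, where $N\geq 0$ has spectral radius less than one. Its inverse $\sum_kN^k$ is non-negative, and it is positive exactly between nodes connected by links inside $C$.

The *support* of $\sum_l\lambda_lb_l$ is the set of nodes with $\lambda_l\ne0$. If $\varphi$ is a non-negative combination and $d$ is outside its support, then $\langle\varphi,b_d\rangle\le0$, strictly if and only if $d$ is linked to the support.

**Lemma 2.** *Let $b$ be obtuse.*

1. *Let $\varphi$ be a non-negative combination with support $L$. Then $P^\perp[b_C]\varphi$ is a non-negative combination. Its support consists of $L\setminus C$ and the nodes reachable from $L\setminus C$ by a linked path that continues inside $C$.*
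2. *For any graph $G$, the residual $a^G_v(b)$ is a non-negative combination whose support contains $v$.*
3. *Let $v,c_0,\dots,c_k,d$ be a linked path such that $c_0,\dots,c_k\in Ch_G(v)$, $c_0-\cdots-c_k-d$ is in $G$, and $d$ is not adjacent to $v$. Then $b\notin\mathcal C(G)$.*

*Proof.* For (1), discard the terms of $\varphi$ in $C$ and solve the normal equations with the inverse above. Now compute the residual frame by replacing one vector at a time, from the last node to the first. By (1), each replacement is a non-negative combination and leaves the frame obtuse, which gives (2). The step at $v$ destroys only the links between $v$ and its children. In (3), this step therefore creates a link between $v$ and $d$, and no later step destroys it. ∎

An obtuse frame whose links are lines of $G$ is its own residual frame and belongs to $\mathcal C(G)$. It is a *test frame* of $G$ if every line is a link.

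## 3 EQUIVALENCE

### 3.1 FEASIBLE MERGINGS

We say that $C\subseteq Ch(v)\cup Ne(v)$ is *free at $v$* when

- **(F1)** every parent of $v$ is a parent of every node of $C$, and
- **(F2)** every line with one end in $C$ has its other end in $C\cup Ne(v)\cup\{v\}$.

If $C$ is a union of components of $Ch(v)$ and F1 holds, then F2 says just that no line joins $C$ to a node that is not adjacent to $v$. A *feasible merging at $v$* turns the arrows from $v$ to a free component of $Ch(v)$ into lines. The operation is modeled on the merging of Sonntag and Peña (2015) and the mark changes of Zhang and Spirtes (2005).

**Lemma 3.** *Let $C$ be free at $v$ in $G$. Let a graph $G'$ be obtained by making each edge between $v$ and a node $c\in C$ either $v\to c$ or $v-c$. Then $G\sim G'$.*

*Proof.* Let $e\in\mathcal C(G)$, and write $e_v=a_v+\sum_{c\in Ch_G(v)}w_ca_c$. Put
$$a'_v=P^\perp[a_{C\cap Ch_{G'}(v)}]\Big(a_v+\sum_{c\in C\cap Ch_G(v)}w_ca_c\Big),$$
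and $a'_u=a_u$ for $u\neq v$. The difference $a'_v-a_v$ lies in the span of $a_C$. By F2, the Gram matrix of $a'$ vanishes off the diagonal and the lines of $G'$. Every $e_u-a'_u$ lies in the span of $a'_{Ch_{G'}(u)}$, by construction for $v$ and by F1 for its parents. So $e\in\mathcal C(G')$. The converse follows because $C$ is also free at $v$ in $G'$. ∎

The next lemma turns an invariance of the model into information about the graph.

**Lemma 4.** *Fix an order of $G$ and a node $v$ such that no merging is feasible at a node before $v$. Let $b$ be a test frame, and let $\varphi$ be a non-negative combination of the $b_l$ with $l$ after $v$. Suppose that adding a multiple of $\varphi$ to $e_v$ keeps in $\mathcal C(G)$ every $e\in\mathcal C(G)$ that agrees with $b$ after $v$. Let $L$ be the support of $P^\perp[b_{Ch(v)}]\varphi$. Then every parent of $v$ is a parent of every node of $L$. Moreover, no line joins $L$ to a node outside $L$ that is not adjacent to $v$.*

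*Proof.* Add $t\varphi$ to $b_v$. Let $\dot a_r$ be the derivative of the residual of $r$ at $t=0$, and let $L_r$ be its support. Then $\dot a_r=0$ after $v$, and $\dot a_v=P^\perp[b_{Ch(v)}]\varphi$. For $r$ before $v$, the vector $\dot a_r$ lies in the span of $b_{Ch(r)}$ and satisfies
$$\langle\dot a_r,b_c\rangle=-\langle b_r,\dot a_c\rangle\qquad(c\in Ch(r)).$$
By backward induction, each $\dot a_r$ is a non-negative combination supported after $r$. For $r$ before $v$, the set $L_r$ is a union of components of $Ch(r)$. It is non-empty exactly when $r$ has a line to $L_c$ for some child $c$.

We may assume $L\neq\emptyset$. Let $r$ be the first node with $L_r\ne\emptyset$. If $d\notin L_r$ is not adjacent to $r$, then $\langle\dot a_r,b_d\rangle+\langle b_r,\dot a_d\rangle=0$. Both terms are non-positive, so no line joins $d$ to $L_r$.

Let $q$ be a parent of $r$. Since $L_q=\emptyset$, no line joins $q$ to $L_r$. So the nodes $d\in L_r\setminus Ch(q)$ are not adjacent to $q$. Let $P_t=P^\perp[a_{Ch(q)}(t)]$. The constraint $\langle P_te_q,a_d(t)\rangle=0$ holds for $e_q=b_q$. It also holds for $e_q=b_q+b_r$, because we may shift along $q\to r$ before adding $t\varphi$. Hence $\langle P_tb_r,a_d(t)\rangle=0$.

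Since $P_ta_r(t)=0$, we have $P_tb_r=-tP_0\dot a_r+O(t^2)$, and so $\langle P_0\dot a_r,b_d\rangle=0$. Let $z$ be the part of $\dot a_r$ supported outside $Ch(q)$. We have shown that $\langle P_0z,z\rangle=0$, so $z=0$. Thus $L_r\subseteq Ch(q)$.

If $r$ were before $v$, the components of $L_r$ would be free at $r$. So $r=v$, and both claims follow. ∎

### 3.2 COMPATIBLE GRAPHS

**Lemma 5.** *Let $G\sim H$. Let $S$ be closed under taking children in both graphs and contain no directed cycle of $G\cup H$. Then each graph remains equivalent to itself after adopting all the arrows of the other that point into $S$. In particular, if $G$ and $H$ are compatible, then $G\sim G\vee H$.*

*Proof.* Fix a common order on $S$ and treat the heads $c\in S$ from last to first, updating both graphs. When we reach $c$, the arrows out of $c$ and its descendants agree, so $a_c$ is the same function in both graphs. Suppose that $v\to c$ is in $H$ but not in $G$. Then $G$ has the line $v-c$. Let $G'$ be the result of orienting it, which creates no directed cycle. The set $\mathcal C(G)=\mathcal C(H)$ is preserved by adding multiples of $a_c$ to $e_v$.

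Fix an order of $G'$. Given any frame $e$, let $\tilde e$ agree with $e$ before $v$ and with $a^{G'}(e)$ elsewhere. We obtain $\tilde e$ from $e$ by shifts of $G$ and the operation just described. So $e\in\mathcal C(G)$ if and only if $\tilde e\in\mathcal C(G)$. Since $a^G(\tilde e)=a^{G'}(e)$, the latter holds if and only if $e\in\mathcal C(G')$. ∎

**Lemma 6.** *Let $G$ and $J$ have the same adjacencies, let every arrow of $G$ be in $J$, and let $G$ admit no feasible merging. Fix an order of $J$. Let $J_v$ have the arrows of $G$ out of the nodes before $v$ and the arrows of $J$ out of the other nodes, with the remaining edges being lines. Let $C_v$ be the union of the components of $Ch_J(v)$ in $J$ that are not contained in $Ch_G(v)$. Then $G\sim J$ if and only if $C_v$ is free at $v$ in $J_v$ for every $v$.*

*Proof.* For the if part, pass from $J$ to $G$ by applying Lemma 3 to the nodes in order.

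For the only if part, let $b$ be a test frame of $G$ and let $\varphi=\sum_{c\in Ch_J(v)}a^J_c(b)$. Lemma 4 applies by Lemmas 1(2) and 2(2). Lines of $J$ are lines of $G$, so Lemma 2(1) gives $C_v\subseteq L$. This proves F1.

Suppose that a line of $J_v$ joins $C_v$ to a node $d$ that is not adjacent to $v$. It is a line of $G$, so $d\in L$ by Lemma 4. Then $d$ is after $v$ and the line is in $J$. Extend it inside $C_v$ to a node $c_0\notin Ch_G(v)$, which is linked to $v$. Lemma 2(3) gives $b\notin\mathcal C(J)$, a contradiction. ∎

To test two compatible graphs, we apply feasible mergings to each while possible and compare both results with $G\vee H$ by Lemma 6. A feasible merging can be found in $O(n^3)$ time, and each one removes an arrow. So the test takes $O(n^5)$ time.

### 3.3 CONFLICTS

A *conflict* is a strongly connected component $Q$ of $G\cup H$ with at least two nodes. A conflict between equivalent graphs is easy to remove if no arrow enters it.

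**Lemma 7.** *Let $G\sim H$, and let $Q$ be a conflict that no arrow enters from outside. After applying feasible mergings to $G$ while possible, no arrow points to a node of $Q$.*

*Proof.* Call a symmetric matrix $D$ *neutral* if it is tangent to $M=M(G)$ at every point. Then $K+tD\in M$ for $K\in M$ and small $t$, and the tangent spaces at $K$ and $K+tD$ coincide. Let $1_v$ be a coordinate vector. Some $x\in Q$ has no parents in $G$, and varying $\Omega_{xx}$ shows that $1_x1_x^T$ is neutral.

Let $p\to c$ be an arrow of either graph, and write the residual of $c$ in that graph as $\sum_l\alpha_le_l$. The shift along this arrow gives the tangent vector
$$\xi(K)=1_p(K\alpha)^T+(K\alpha)1_p^T.$$
Here $\alpha_c=1$, $\alpha_p=0$, and $\alpha$ depends on neither $K_{cc}$ nor $K_{pc}$. If $1_c1_c^T$ is neutral, comparing $\xi(K+t1_c1_c^T)$ with $\xi(K)$ shows that $D=1_p1_c^T+1_c1_p^T$ is neutral. Comparing $\xi(K+tD)$ with $\xi(K)$ then shows that $1_p1_p^T$ is neutral. By strong connectivity, $D$ is neutral for every arrow inside $Q$.

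Suppose that the merged graph still has an arrow inside $Q$. Choose one, $p\to c$, such that $p$ has no parents. The component of $c$ in $Ch(p)$ is not free, so it has a line to a node that is not adjacent to $p$. Take the Gram matrix of a test frame and make its $(p,c)$ entry slightly negative. The result is in $M$ by neutrality, contradicting Lemma 2(3). ∎

In general, arrows that enter $Q$ prevent these mergings. The key fact is that the shifts of the two graphs together generate all rotations on $Q$. Ghassami et al. (2020) use rotations in a different way to study equivalence of directed graphs with independent noise.

We need the orbit theorem of Sussmann (1973). Given a family of smooth flows on a manifold, the set of points reachable from a point by composing them is an immersed submanifold. The flows are tangent to it, and their compositions map it diffeomorphically onto itself.

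**Lemma 8.** *Let $G$ and $H$ be graphs on a set $Q$ such that $G\cup H$ is strongly connected. Let $f$ be an orthonormal frame. Then the image of $f$ under any rotation of its span can be reached from $f$ by finitely many shifts of $G$ and $H$.*

*Proof.* Shifts commute with isometries, so the reachable rotations form a group. It suffices to prove the following for each directed cycle $Z$ of $G\cup H$: the rotations of the span of $f_Z$ are reachable by shifts along arrows between nodes of $Z$. We use induction on the length of $Z$. The vectors outside $Z$ remain orthogonal to everything and affect no residual, so we assume $Q=Z$.

Call $p$ and $l$ *tied* if all rotations of the plane of $f_p,f_l$ are reachable. This relation is transitive, and we must show that all nodes are tied. A *chord* is an arrow of $G\cup H$ that is not an arrow of $Z$. A chord $p\to l$ closes a shorter cycle with the arc of $Z$ from $l$ to $p$. The nodes of a shorter cycle are tied by induction.

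**Tangent spaces.** Let $F$ be a set of arrows, each labeled with a graph that contains it. The shifts along a labeled arrow form a flow. Let $O_F$ be the orbit of $f$ under these flows and $T_F$ its tangent space at $f$. We write $T$ when $F$ contains all labeled arrows. Let $E_{pl}$ be the tangent vector that moves $e_p$ in the direction $f_l$. Thus $E_{pl}\in T$ for every arrow $p\to l$. We use three facts.

(a) *If a vector is in $T_F$, so is its component in the span of $E_{pl},E_{lp}$.* Indeed, changing the sign of $e_j$ and reflecting the space along $f_j$ fixes $f$ and preserves $O_F$. The spans in question are the distinct non-trivial joint eigenspaces of these maps.

(b) *If $E_{pl},E_{lp}\in T$, then $p$ and $l$ are tied.* Indeed, the infinitesimal rotation of their plane is then tangent to the orbit at $f$. It commutes with the shifts, so it is tangent to the orbit everywhere. This settles cycles of length two, and we now assume that $Z$ is longer.

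Say that $F$ *carries $l$ to $p$* if $E_{pl}+\kappa E_{lp}\in T_F$ for some $\kappa$. If $l$ is not a tail in $F$, then $\kappa=0$.

(c) *Let $p\to c$ be in $\Gamma\in\{G,H\}$, where $p\neq l$ is not a tail in $F$. If $\langle a^\Gamma_c,f_l\rangle\ne0$ somewhere on $O_F$, then $F$ together with this arrow carries $l$ to $p$.* Indeed, let the point be $\gamma(f)$, where $\gamma$ is a composition of shifts from $F$. Pull back by $\gamma$ the tangent vector that moves $e_p$ along $a_c^\Gamma$. Since $\gamma$ never changes $e_p$, the result has a non-zero coefficient on $E_{pl}$. Now apply (a).

The hypothesis of (c) holds if $F$ carries $l$ to $c$ and $c\to l$ is not in $\Gamma$. This is because, at $f$, the derivatives of $a_c^\Gamma$ and $e_c$ differ by a vector in the span of $f_{Ch_\Gamma(c)}$. So, once started, we can carry $l$ backward along $Z$ through nodes that are not yet tails, until we meet the tail of a chord into $l$.

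**Turns.** Let $b\to c\to l$ be consecutive arrows of $Z$. Call $l$ a *turn* if one of the graphs contains $b\to c$ but not $c\to l$. A turn exists, because neither graph contains all of $Z$. Starting from $E_{cl}$, we can carry a turn $l$ to $b$ and further backward. Hence, for each $p\neq l$, either $E_{pl}\in T$ or $p$ and $l$ lie on a shorter cycle. By (b), any two turns are tied.

**Other nodes.** Let $l$ not be a turn, with $b\to c\to l$ as before. We show that $l$ is tied to $c$ or to a turn. Going around $Z$ from a turn then completes the proof. We may assume that $c\to l$ lies on no shorter cycle. In particular, no chord enters $c$.

Choose a graph $\Gamma$ containing $b\to c$, and hence $c\to l$. If both graphs qualify, choose the one that lacks the first arrow after $l$ that is not in both. Let $v\to k$ be the first arrow of $Z$ after $l$ that is not in $\Gamma$, possibly with $v=l$. Then $k$ is a turn and $k\neq c,l$. Let $F$ consist of the arrows from $l$ to $v$, labeled $\Gamma$, and the arrow $v\to k$, labeled with the other graph. No chord enters $k$ from the arc between $l$ and $v$, since it would put $c\to l$ on a shorter cycle. Therefore $E_{lk}\in T_F$, and $l\to k$ is not in $\Gamma$.

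The shifts from $F$ do not depend on $e_c$. For those labeled $\Gamma$, this follows from acyclicity. The last one depends on $e_c$ only if the other graph has a directed path from $k$ to $c$. Such a path ends with $b\to c$. By the choice of $\Gamma$, the other graph would then also contain the arc from $c$ to $k$, and hence a directed cycle.

**Case 1.** The arrow $c\to k$ is in $\Gamma$. It closes a shorter cycle that avoids $l$. By induction, a composition $\gamma$ of shifts inside that cycle rotates $f$ to a frame with $e_k=f_c$. Rotating $E_{lk}$ shows that moving $e_l$ along $f_c$ is tangent to the orbit at $\gamma(f)$. Since $\gamma$ never changes $e_l$, pulling back and applying (a) gives $E_{lc}+\kappa E_{cl}\in T$. As $E_{cl}\in T$, the nodes $c$ and $l$ are tied.

**Case 2.** The arrow $c\to k$ is not in $\Gamma$. First shift $e_c$ to $f_c+f_l$. Then apply shifts from $F$ that would take $f$ to $f+\varepsilon E_{lk}+o(\varepsilon)$. They do not depend on $e_c$, so all the other vectors remain orthogonal to $f_c$. For the residuals in $\Gamma$, we have $a_j=f_j+O(\varepsilon)$ for $j\in Ch(c)$, and $\langle a_l,f_k\rangle=\varepsilon+o(\varepsilon)$. Since $k\notin Ch(c)$, the vector $f_l$ is not in the span of $a_{Ch(c)}$ for small $\varepsilon\neq0$. Hence
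$$\langle a_c,f_l\rangle=\big|P^\perp[a_{Ch(c)}]f_l\big|^2>0 .$$
The tails used so far lie on the arc from $c$ to $v$. By (c), we can carry $l$ to $b$ and then backward to $k$, unless a chord puts $l$ and $k$ on a shorter cycle. Since $E_{lk}\in T$, the nodes $l$ and $k$ are tied either way. ∎

A conflict $Q$ is *lowest* if no other conflict can be reached from it in $G\cup H$. For a lowest conflict, let $S$ be the set of nodes outside $Q$ that can be reached from $Q$, and let $Y=Q\cup S$. We say that the pair $G,H$ is *prepared at $Q$* if the graphs have the same adjacencies, have the same arrows from $Y$ into $S$, and admit no feasible merging at a node outside $Y$. The residuals $a_S$ are then the same in both graphs. Let $W$ be the set of children of $Q$ in $S$.

Lemma 8 applies when $e_Q$ is orthonormal and orthogonal to $a_W$. We need to know what survives nearby. Fix $a_W$, its span $\mathcal W$, and a space $\Pi\perp\mathcal W$ of dimension $|Q|$. A *state* is a family $e_Q$ in $\Pi\oplus\mathcal W$ that is linearly independent modulo $\mathcal W$. It determines the residuals of $Q$ in both graphs. For $x\in Q$, let $\Phi_x(e_Q)$ be the span of the values of $a_x^G$ over all states reachable from $e_Q$ by scalings and shifts at nodes of $Q$, in either graph.

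**Lemma 9.** *Let $G,H$ be prepared at $Q$, and let the Gram matrix of $a_W$ be fixed and sufficiently close to the identity. If $e_Q$ is within $\varepsilon$ of an orthonormal frame of $\Pi$, then every unit vector of $\Pi$ is within $O(\varepsilon^2)$ of $\Phi_x(e_Q)$ as $\varepsilon\to0$.*

*Proof.* Let $f$ be the orthonormal frame, and let $P_q=P^\perp[a_{Ch(q)\cap W}]$. Consider compositions of three kinds of maps: shifts along arrows inside $Q$, sign changes, and replacements of $e_q$ with $P_qe_q$. Such a composition is smooth and sends each state to a state reachable from it. It preserves $\Pi^Q$, where the shifts act as in Lemma 8. It commutes with the isometries of $\Pi$ and with the sign change of $\mathcal W$.

Call a composition $\gamma$ a *loop* if $\gamma(f)$ is orthonormal. Then, for $s\in\mathcal W^Q$,
$$\gamma(f+s)=\rho f+Ds+O(|s|^2),$$
where $\rho$ is an orthogonal $Q\times Q$ matrix and $D$ is a linear map on $\mathcal W^Q$. By the commutation with isometries, composing loops multiplies the pairs $(\rho,D)$. Their linear span $\mathcal A$ is therefore a finite-dimensional algebra.

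Let $U_{pq}$ denote the matrix units. The sign changes and the projections show that $(U_{qq},U_{qq}\otimes I)$ and $(U_{qq},U_{qq}\otimes P_q)$ are in $\mathcal A$. For $p\neq q$, Lemma 8 gives a loop with $\rho_{pq}=1$, chosen independently of $a_W$. Multiplying it on both sides by elements of the first kind yields $(U_{pq},U_{pq}\otimes A_{pq})\in\mathcal A$ for an operator $A_{pq}$ on $\mathcal W$. List $Q$ as $x=q_1,\dots,q_k$. Then $\mathcal A$ contains $(U_{xx},U_{xx}\otimes A)$, where
$$A=P_{q_1}A_{q_1q_2}P_{q_2}\cdots P_{q_k}A_{q_kq_1}.$$

If $a_W$ is orthonormal, the reflection along each $a_m$ commutes with all loops. All the factors of $A$ are then diagonal in the basis $a_W$. Each $a_m$ is annihilated by some $P_q$, so $A=0$. By continuity, $\|A\|<1$ when the Gram matrix of $a_W$ is close to the identity. Taking powers gives $(U_{xx},0)\in\mathcal A$, and hence $(U_{xy},0)\in\mathcal A$ for every $y\in Q$.

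Write $(U_{xy},0)$ as a combination of the pairs of loops $\gamma_i$ with coefficients $\alpha_i$, and put
$$g_y(e_Q)=\sum_i\alpha_i\,a_x^G(\gamma_i(e_Q))\in\Phi_x(e_Q).$$
The derivative of $a^G_x$ along $\mathcal W^Q$ is the same at every orthonormal frame of $\Pi$. Hence $g_y(f+s)=f_y+O(|s|^2)$. Moreover, $g_y$ maps $\Pi^Q$ into $\Pi$. So the $\mathcal W$-component of $g_y$ vanishes at $f$ together with its derivative, and it is $O(\varepsilon^2)$. The $\Pi$-components of the $g_y$ are close to the basis $f$. A bounded combination of them therefore equals any given unit vector of $\Pi$. ∎

### 3.4 CHARACTERIZATION AND ALGORITHM

Let $G,H$ be prepared at $Q$. Let $R$ be the union of the components of $Q\cup W$ that meet $Q$. This set is the same in both graphs. Let $G^\circ$ be $G$ without the edges that have one end in $Q$ and the other in $Q\cup W$, and define $H^\circ$ likewise. The nodes of $Q$ have no children in these graphs. Let $G^\bullet$ be obtained from $G^\circ$ by making every parent of a node of $Q$ a parent of all of $Q$.

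**Theorem 1.** *Let $G,H$ be prepared at a lowest conflict $Q$. Then $G\sim H$ if and only if the following hold.*

- **(C1)** *Every node outside $Q\cup W$ is adjacent to all of $Q$, or else is adjacent to none of $Q$ and has no line to $R$ in either graph.*
- **(C2)** *In each graph, a parent $r\notin Q$ of a node $x\in Q$ is a parent of every node in the component of $x$ in $Q\cup W$.*
- **(C3)** $G[Y]\sim H[Y]$.
- **(C4)** $G^\circ\sim G^\bullet$.
- **(C5)** $G^\circ\sim H^\circ$.

*Proof.* Given a frame $e$, let $\mathcal W$ be the span of $a_W$, and let $\Pi$ be its orthogonal complement in the span of $e_Q$ and $a_W$. These spaces are the same for $G$ and $H$.

**If part.** By C3, we need only consider frames with $e_Y\in\mathcal C(G[Y])=\mathcal C(H[Y])$. For an orthonormal frame $f$ of $\Pi$, let $e[f]$ be $e$ with $e_Q$ replaced by $f$. In $G^\bullet$, the residuals of $e[f]$ outside $Q$ do not depend on $f$. By C1, the constraints involving $Q$ say that certain residuals are orthogonal to $\Pi$. So, by C4, whether $e[f]\in\mathcal C(G^\circ)$ does not depend on $f$.

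The components $C$ of $Q\cup W$ in $G$ have mutually orthogonal spans of residuals. Choose $f$ so that $f_{C\cap Q}$ and $a_{C\cap W}$ together span the same space as $a_C$, for each $C$. By C2 and backward induction, the residuals outside $Q$ are the same for $e$ in $G$ and for $e[f]$ in $G^\circ$. So the constraints that do not involve $Q$ coincide. Those between $Q$ and $Q\cup W$ hold on both sides.

The remaining constraints involve a node $d\notin Q\cup W$ that is adjacent to none of $Q$. By C1, $d$ has no line to $R\cap W$, so the constraints already considered give $a_d\perp a_{R\cap W}$. Given this, $a_d\perp a_Q$ if and only if $a_d\perp\Pi$. Hence $e\in\mathcal C(G)$ if and only if $e[f]\in\mathcal C(G^\circ)$. The same holds for $H$ and $H^\circ$ with another choice of $f$. Now C5 gives $G\sim H$.

**Only if part: C3, C4 and C5.** Lemma 1(3) gives C3. If the vectors $e_Q$ are orthogonal to each other and to $\mathcal W$, then $G$ and $G^\circ$ have the same residuals. So $\mathcal C(G^\circ)$ consists of the frames in $\mathcal C(G)$ with these orthogonalities. The same holds for $H$, which gives C5.

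By Lemma 8 and scaling, a frame in $\mathcal C(G^\circ)$ stays there when $e_Q$ is replaced with any orthogonal frame of $\Pi$. In particular, $G^\circ$ is equivalent to every graph obtained from it by permuting the labels of $Q$. By Lemma 1(3), each node outside $Q\cup W$ is adjacent to all or none of $Q$. The permuted graphs have a common order, so repeated use of Lemma 5 gives C4.

**Only if part: C1.** By symmetry we consider only $G$. Let $b$ be a test frame of unit vectors. Let its inner products be $-\varepsilon$ on the lines between $Q$ and $Q\cup W$, and $-\delta$ on the other lines. Fix $\delta$ small enough for such frames to exist and for Lemma 9 to apply, and let $\varepsilon\to0$. Fix $x\in Q$ and put $\Phi=\Phi_x(b_Q)$. Three properties of $\Phi$ hold, also when some lines are left unlinked.

(i) If $r\notin Q$ is a parent of $x$, adding a vector of $\Phi$ to $e_r$ keeps in $\mathcal C(G)$ every $e\in\mathcal C(G)$ with $e_Y=b_Y$. To see this, move to a reachable state, shift along $r\to x$, and move back. The moves at $Q$ preserve $\mathcal C(G)=\mathcal C(H)$ and do not depend on $e_r$.

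(ii) If $d\notin Q\cup W$ is adjacent to none of $Q$, then $b_d\perp\Phi$. Indeed, in the equivalent subgraphs induced by $Y\cup\{d\}$, the residual of $d$ remains $b_d$ under the moves at $Q$.

(iii) $\Phi$ lies in the span of $b_R$. Indeed, $x$ has no line to $W\setminus R$, so $a^G_x$ remains orthogonal to $b_{W\setminus R}$. The orthogonal complement of these vectors in $\Pi\oplus\mathcal W$ is the span of $b_R$.

The vector $P^\perp[b_W]\sum_{q\in Q}b_q$ lies in $\Pi$. Its coefficients are $1$ on $Q$ and positive constant multiples of $\varepsilon$ on $R\cap W$. By Lemma 9 and (iii), for small $\varepsilon$ there is a non-negative combination $\varphi\in\Phi$ whose support is exactly $R$. By (ii), no node $d$ as there has a line to $R$. This completes C1.

**Only if part: C2.** Suppose that C2 fails for $r\to x$. Let $C=Ch(r)$, and let $C_x$ be the component of $x$ in $C$. Then a line joins $C_x$ to $R\setminus C$. Take an order of $G$ in which $Y$ comes last. By (i), Lemma 4 applies to $r$ and $\varphi$, and Lemma 2(1) gives $C_x\subseteq L\subseteq R\cup C$. So $C_x$ satisfies F1.

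Since $C_x$ is not free, it has a line to a node $d$ that is not adjacent to $r$. By Lemma 4, $d\in L$. As $r$ is adjacent to all of $Q$, we have $d\in R\cap W$. There is a path of lines from $d$ to $x$ that continues inside $C$. We now leave lines unlinked in $b$, keeping those inside $W$ and the ones named below.

**Case 1.** Some path of lines from $d$ inside $C$ first leaves $W$ through a line $m-q$ with $q\in Q$. Keep this line.

**Case 2.** There is no such path. Then the path to $x$ first leaves $W$ through a line $m-c$ with $c\notin Q\cup W$. Keep this line. Keep also one line from the component of $d$ in $W$ to a node $q\in Q$, which exists because $d\in R$.

In both cases, put $\psi=P^\perp[b_C]b_d=\sum_l\mu_lb_l$ and $\pi=P^\perp[b_W]b_q\in\Pi$. By (i) and the constraint between $r$ and $d$, the vector $\psi$ is orthogonal to the space $\Phi$ of the new frame. So Lemma 9 gives $\langle\psi,\pi\rangle=O(\varepsilon^2)$.

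The coefficients of $\psi$ and $\pi$ are sums of positive path weights, by Section 2.2. In Case 1, $\psi$ is supported in $W\cup\{q\}$. Thus $\langle\psi,\pi\rangle=\mu_q|\pi|^2$, which is at least a positive multiple of $\varepsilon$. In Case 2, $\psi$ is supported in $W\cup\{c\}$. Thus $\langle\psi,\pi\rangle=-\delta\mu_c\lambda_m$, where $\lambda_m$ is the coefficient of $b_m$ in $\pi$. Here $\mu_c$ is bounded away from zero and $\lambda_m$ is a positive constant multiple of $\varepsilon$. Both cases contradict $\langle\psi,\pi\rangle=O(\varepsilon^2)$. ∎

For an example, let both graphs have the edges
$$x-m\leftarrow y,\qquad y-m'\leftarrow x,\qquad x\leftarrow r\to m,\qquad y\leftarrow d\to m',\qquad r-y,\qquad d-x.$$
Let $G$ have $x\to y$ and $H$ have $y\to x$. The pair is prepared at $Q=\{x,y\}$ with $W=\{m,m'\}$. Conditions C1 and C2 hold by inspection, C3 and C4 follow from Lemma 3, and $G^\circ=H^\circ$. So the arrow can be reversed, although $x$ and $y$ have no parent or neighbor in common.

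**Table 1: Algorithm for deciding equivalence.**

| | In: Two graphs $G$ and $H$. Out: Whether $G\sim H$. |
|---|---|
| 1 | If $G$ and $H$ have different adjacencies, return No |
| 2 | While $G\cup H$ has a directed cycle |
| 3 | &emsp;Choose a lowest conflict $Q$ |
| 4 | &emsp;Let $G'$ and $H'$ be $G$ and $H$ after adopting each other's arrows into $S$ |
| 5 | &emsp;If $G\not\sim G'$ or $H\not\sim H'$, return No |
| 6 | &emsp;Apply feasible mergings at nodes outside $Y$ to $G'$ and $H'$ while possible, and call the results $G$ and $H$ |
| 7 | &emsp;If C1 or C2 fails, return No |
| 8 | &emsp;Apply feasible mergings to copies of $G[Y]$ and $H[Y]$ while possible |
| 9 | &emsp;If the cop&#8203;ies are not compatible or not equivalent, return No |
| 10 | &emsp;If $G^\circ\not\sim G^\bullet$, return No |
| 11 | &emsp;Replace $G$ and $H$ with $G^\circ$ and $H^\circ$ |
| 12 | Return whether $G\sim H$ |

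**Theorem 2.** *The algorithm in Table 1 decides in $O(n^6)$ time whether two graphs, with no directed cycles and at most one edge between two nodes, represent the same Gaussian model.*

*Proof.* Every equivalence test in the table is between compatible graphs, so it can be done as in Section 3.2. Line 5 rejects only inequivalent graphs, by Lemma 5. Line 6 preserves both models, by Lemma 3, and leaves the pair prepared at $Q$. No arrow enters $Q$ in the subgraphs induced by $Y$. If these subgraphs are equivalent, Lemma 7 shows that line 8 makes them compatible. So line 9 tests C3. By Theorem 1, each iteration either rejects correctly or passes to a pair with the same answer.

After line 11, the nodes of $Q$ lie on no directed cycle of $G\cup H$, and no new cycle is ever created. So there are at most $n/2$ iterations. Each takes $O(n^5)$ time. ∎

## 4 STRONG EDGES AND CAUSAL EFFECTS

An edge of $G$ is *strong* if it appears, with the same type and direction, in every equivalent graph. A node $x$ is a *possible cause* of $y$ if it is an ancestor of $y$ in some equivalent graph. This fails exactly when the total effect of $x$ on $y$ is identically zero throughout the class. So deciding it is the most basic step in bounding effects over the class, in the manner of Maathuis et al. (2009) and Peña (2018).

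We first show that an equivalence class can encode a cut problem. An instance consists of a set $Q$, some *forbidden* ordered pairs, and some unordered *cut pairs*, all of distinct nodes of $Q$. A directed acyclic graph $D$ on $Q$ is *valid* if it has no arrow $p\to q$ with $(p,q)$ forbidden, and no cut pair is connected by a path of pairs that are non-adjacent in $D$.

Given a valid $D$, we build a graph $G_D$ as follows.

1. On $Q$, take the arrows of $D$ and join all other pairs by lines.
2. A *square anchored at $q$* is a new chordless cycle of four lines. One corner, the *root*, is joined to $q$ by a line, and the other corners are not adjacent to $q$. Add two squares anchored at each $q\in Q$, and let $z_q$ be the root of the first. For each forbidden $(p,q)$, add another square anchored at $q$, with no corner adjacent to $p$. For every square, each remaining node of $Q$ is a parent of all four corners. Let $Y$ consist of $Q$ and all the corners.
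3. For each cut pair $\{p,q\}$, add two non-adjacent nodes $r$ and $d$. Let $A$ be the component of $p$ in $Y$, so that $z_p\in A$ and $q,z_q\notin A$. Give $r$ arrows to $A$, and lines to the rest of $Y$ except $z_q$. Give $d$ arrows to $Y\setminus A$, and lines to $A$ except $z_p$. Join by lines all nodes added for different cut pairs.

**Lemma 10.** *All the graphs $G_D$ with $D$ valid are equivalent. If $H\sim G_D$, then the arrows of $H[Q]$ form a valid graph.*

*Proof.* The graph $G_D[Y]$ has no triplex. Indeed, a parent of a corner is adjacent to everything else that is adjacent to that corner. And if $p\to q$ is in $D$, then $p$ is adjacent to all other parents of $q$ and to all of $Ne(q)$, since $(p,q)$ is not forbidden. In a graph without triplexes, the children of a parentless node are free. So mergings turn $G_D[Y]$ into an undirected graph, and its constraints are $K_{uv}=0$ for non-adjacent $u,v\in Y$.

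Given these constraints, the spans of $a_A$ and $a_{Y\setminus A}$ are orthogonal, and their sum is the span of $e_Y$. The corners have no children. So the three constraints of a cut pair are
$$K_{rz_q}=0,\qquad K_{dz_p}=0,\qquad \langle e_r,P^\perp[e_Y]e_d\rangle=0.\tag{1}$$
They do not depend on $D$, which proves the first claim.

Let $H\sim G_D$. By Lemma 1(3), $H[Y]$ has no triplex. So, on an induced path $u,v,w$ in $H[Y]$, the arrow $u\to v$ forces $v\to w$. An arrow from an anchor to its root would thus force a directed cycle around the square. A forbidden arrow $p\to q$ would force such an arrow. So would $z_q\to q$, through the second square at $q$. Hence $H$ has no forbidden arrow, and it has the line $q-z_q$ for each $q$.

Consider a cut pair $\{p,q\}$. Since $(r,q,z_q)$ is not a triplex, $r\to q$ is not in $H$. Since $(r,q,d)$ is a triplex, $r-q$ is in $H$. Likewise, $d-p$ is in $H$. If lines of $H[Q]$ connected $p$ and $q$, then a test frame of $H$ would violate the last equation in (1), by Lemma 2(1). ∎

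**Theorem 3.** *For graphs with no directed cycles and at most one edge between two nodes, deciding whether a given arrow is strong is coNP-complete. The same holds for a given line. Deciding whether a given node is a possible cause of another is NP-complete.*

*Proof.* An equivalent graph certifies that an edge is not strong, or that a node is a possible cause. The certificate can be checked by Theorem 2.

For hardness, take a formula in conjunctive normal form. For each occurrence $\ell$ of a literal, put two nodes $u_\ell,v_\ell$ in $Q$ and forbid $(u_\ell,v_\ell)$. For a clause with occurrences $\ell_1,\dots,\ell_k$, forbid both directions between $v_{\ell_i}$ and $u_{\ell_{i+1}}$, and make $\{u_{\ell_1},v_{\ell_k}\}$ a cut pair. Call $u_{\ell_1},v_{\ell_1},\dots,u_{\ell_k},v_{\ell_k}$ the *clause path*.

Say that two occurrences *clash* if they are complementary and lie in different clauses. For each ordered clashing pair $\ell,\ell'$, forbid $(v_{\ell'},u_\ell)$ and make $\{u_\ell,v_{\ell'}\}$ a cut pair. This forces $u_\ell\to v_{\ell'}$. A *selection* is a set of occurrences that meets every clause and has no clash.

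If $D$ is valid, then $\{\ell:v_\ell\to u_\ell\text{ is in }D\}$ is a selection. Indeed, every clause path must contain an arrow, and a clash would give the cycle $v_\ell\to u_\ell\to v_{\ell'}\to u_{\ell'}\to v_\ell$.

Conversely, every selection arises in this way. Its arrows $v_\ell\to u_\ell$ and the forced arrows form no directed cycle, since a cycle would alternate between the two kinds and contain a clash. Extend them to a linear order. Orient by this order all pairs that are not consecutive on a clause path. The result is valid.

Given a formula $\chi$ with at least one clause, add a new variable $y$ to each clause. Then append the clause $y\vee\neg y$, with occurrences $\ell^+$ and $\ell^-$. The positive occurrences of $y$ form a selection. Let $G$ be the corresponding graph $G_D$, which can be built in polynomial time. It contains $v_{\ell^+}\to u_{\ell^+}$ and $v_{\ell^-}-u_{\ell^-}$.

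If $\chi$ is satisfiable, one true literal from each of its clauses together with $\ell^-$ is a selection. By Lemma 10, neither of the two edges is strong, and $v_{\ell^-}$ is a possible cause of $u_{\ell^-}$.

If $\chi$ is unsatisfiable, every selection contains an occurrence $\ell$ of $y$ from one of the original clauses. It then excludes $\ell^-$ and contains $\ell^+$. By Lemma 10, both edges are strong. Moreover, every equivalent graph has a path $u_{\ell^-}\to v_\ell\to u_\ell\to v_{\ell^-}$, so $v_{\ell^-}$ is not a possible cause of $u_{\ell^-}$. ∎

**Corollary 1.** *For every $k$, there are equivalent graphs that cannot be joined by a sequence of equivalent graphs in which consecutive graphs differ in at most $k$ edges.*

*Proof.* Apply the construction to $k+2$ copies of the clause $y\vee\neg y$. The only selections are the set of all positive occurrences and the set of all negative ones. By Lemma 10, the class splits into two non-empty parts, and graphs in different parts differ in at least $2k+4$ edges. ∎

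## 5 DISCUSSION

We have characterized equivalence of additive Gaussian noise graphs that may have semidirected cycles, assuming no directed cycles and at most one edge between two nodes. Comparing two such graphs remains polynomial. Finding the features shared by a whole class does not, unless P = NP. Peña (2018) observed that some edges of a CG are strong for disjunctive reasons. With semidirected cycles, such disjunctions can encode any Boolean formula.

Several questions remain. The graphs of Peña (2016) may have both an arrow and a line between two nodes. Lemma 1 fails for them, and our results do not cover them. Theorem 3 also leaves open whether the strong edges can be found efficiently when the class is known to contain a CG. Such an algorithm would tell which conclusions drawn from an essential graph survive without the chain graph assumption. Finally, we have not tried to optimize the running time in Theorem 2.

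## References

Andersson, S. A., Madigan, D. and Perlman, M. D. Alternative Markov Properties for Chain Graphs. *Scandinavian Journal of Statistics*, 28:33–85, 2001.

Andersson, S. A. and Perlman, M. D. Characterizing Markov Equivalence Classes for AMP Chain Graph Models. *The Annals of Statistics*, 34:939–972, 2006.

Chickering, D. M. A Transformational Characterization of Equivalent Bayesian Network Structures. In *Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence*, 87–98, 1995.

Dai, H., Albrecht, I., Spirtes, P. and Zhang, K. Distributional Equivalence in Linear Non-Gaussian Latent-Variable Cyclic Causal Models: Characterization and Learning. arXiv:2603.04780, 2026.

Ghassami, A., Yang, A., Kiyavash, N. and Zhang, K. Characterizing Distribution Equivalence and Structure Learning for Cyclic and Acyclic Directed Graphs. In *Proceedings of the 37th International Conference on Machine Learning*, 2020.

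Levitz, M., Perlman, M. D. and Madigan, D. Separation and Completeness Properties for AMP Chain Graph Markov Models. *The Annals of Statistics*, 29:1751–1784, 2001.

Maathuis, M. H., Kalisch, M. and Bühlmann, P. Estimating High-Dimensional Intervention Effects from Observational Data. *The Annals of Statistics*, 37:3133–3164, 2009.

Meek, C. and Sadeghi, K. Characterizing and Identifying Separable Graphical Models. arXiv:2607.01057, 2026.

Nowzohour, C., Maathuis, M. H., Evans, R. J. and Bühlmann, P. Distributional Equivalence and Structure Learning for Bow-free Acyclic Path Diagrams. *Electronic Journal of Statistics*, 11:5342–5374, 2017.

Peña, J. M. Alternative Markov and Causal Properties for Acyclic Directed Mixed Graphs. In *Proceedings of the 32nd Conference on Uncertainty in Artificial Intelligence*, 577–586, 2016.

Peña, J. M. Identification of Strong Edges in AMP Chain Graphs. In *Proceedings of the 34th Conference on Uncertainty in Artificial Intelligence*, 2018. arXiv:1711.09990.

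Sonntag, D. and Peña, J. M. Chain Graph Interpretations and their Relations Revisited. *International Journal of Approximate Reasoning*, 58:39–56, 2015.

Sussmann, H. J. Orbits of Families of Vector Fields and Integrability of Distributions. *Transactions of the American Mathematical Society*, 180:171–188, 1973.

van Ommen, T. Efficiently Deciding Algebraic Equivalence of Bow-Free Acyclic Path Diagrams. arXiv:2406.09049, 2024.

Zhang, J. and Spirtes, P. A Transformational Characterization of Markov Equivalence for Directed Acyclic Graphs with Latent Variables. In *Proceedings of the 21st Conference on Uncertainty in Artificial Intelligence*, 2005.
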